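# The Price of Bounded Interaction in Zero-Error Source Coding with Feedback

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study how much is lost by limiting the number of messages in zero-error source coding with feedback and receiver side information. Our main result concerns deterministic codes for a single draw of an arbitrary finite source, with cost measured by the worst-case total number of bits. Let $\rho_m$ be the largest asymptotic ratio between the cost with $m$ messages and the cost with unlimited interaction. We show that $\rho_m=2+\Theta(1/m)$. First, we replace any code of length $L$ by one with $2k+2$ messages and length $(2+1/k)L+O(k\log L)$. For $k\ge2$, this improves the factor three of Naor, Orlitsky and Shor. Next, we construct sources for which $2k$ messages lose an asymptotic factor of at least $2+1/(20k)$. Finally, for memoryless sources and expected length, we show that $k+1$ forward messages come within $H(X|Y)/k$ of the optimal sum rate. For this last setting we prove only the upper bound.

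## I. INTRODUCTION

A bidirectional link lets a receiver help its transmitter, but every change of direction adds delay. It also complicates the analysis, since optimal codes may need an unbounded number of messages [2]. It is therefore useful to know how closely a fixed number of messages can approach unlimited interaction.

We study this question for the network of Bakshi and Effros [1]. Terminal $\mathcal E_x$ observes $X$. Terminal $\mathcal E_y$ observes a correlated $Y$ and must recover $X$ without error. Feedback does not lower the forward rate when a vanishing error probability is allowed [3], but [1] shows that it does under the zero-error constraint. The rate region in [1] allows arbitrarily many messages, and that paper identifies this as an obstacle to characterizing it. Its own codes use only a few.

The number of messages has been studied most closely for a single draw and worst-case length. Let $C_m$ be the number of bits needed with $m$ messages, and $C_\infty$ the number needed without restriction. Orlitsky [4] showed that $C_1$ can be exponential in $C_\infty$, while $C_2\le4C_\infty+3$. Naor, Orlitsky and Shor [5] proved $C_4\le(3+o(1))C_\infty$. We know of no smaller published factor for any fixed number of messages. In the other direction, two messages can lose a factor approaching two [6], and so can three [7] (see also [8]). Orlitsky asked whether some fixed number of messages is asymptotically optimal [9].

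We determine both the limiting loss and the order of convergence to it. The largest asymptotic ratio $\rho_m$ of $C_m$ to $C_\infty$ satisfies
$$2+\frac1{20\lceil m/2\rceil}\ \le\ \rho_m\ \le\ 2+\frac1{\lfloor m/2\rfloor-1}\qquad(m\ge4).$$
Thus every factor above two can be guaranteed, for all sources at once, by a fixed number of messages. The factor two itself cannot.

The upper bound uses most feedback bits twice. A bit first selects a hash function, and then refines a fingerprint used in the next round. The scheme builds on the hashing codes of [4], [5] and on separation by primes [10]. The lower bound shows that a long forward message must be wasteful on some input. It combines round elimination [11], [12] with the pinning lemma of [13], [14]. For the memoryless, expected-length setting of [1], we obtain a factor $1+1/k$ by combining the bin-and-verify idea of [1] with backward decoding [15].

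Section II gives the definitions. In Section III, Theorems 1 and 2 establish the two bounds, Theorem 3 combines them, and Theorem 4 treats memoryless sources. Section IV gives examples and open questions. Four standard tools are proved in the Appendix.

## II. PRELIMINARIES

A source is a probability mass function $p_{XY}$ on a finite set $\mathcal X\times\mathcal Y$. Let $S_y=\{x:p_{XY}(x,y)>0\}$.

A *zero-error code* gives each terminal a deterministic rule. From its own input and the bits exchanged so far, the terminal decides to send 0, send 1, wait, or stop. For every pair with $x\in S_y$, at each step either one terminal sends while the other waits, or both stop. On stopping, $\mathcal E_y$ outputs $x$. The rules are arbitrary in situations that cannot occur.

A *message* is a maximal run of bits in one direction. Messages from $\mathcal E_x$ are *forward* messages, and the others are *feedback*. The *length* of a code is the largest total number of bits exchanged. Let $C_m$ be the least length of a code with at most $m$ messages, and let $C_\infty=\min_mC_m$. Define
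$$\rho_m=\limsup_{L\to\infty}\frac1L\sup\{C_m:\text{sources with }C_\infty\le L\}.$$

For memoryless sources, we apply the same definition of a code to $n$ independent draws. Its *sum rate* is the expected total number of bits divided by $n$. Let $\Gamma_k$ be the infimum of the sum rate over all $n$ and all zero-error codes with at most $2k-1$ messages, the first of them forward. These correspond to the $k$-interactive codes of [1]. Let $\Gamma_\infty=\inf_k\Gamma_k$.

Logarithms are binary, and $[K]=\{1,\dots,K\}$. Inequalities between measures hold pointwise, and $\|w\|$ is the total mass of $w$. A random variable is *$c$-flat* if its law is at most $c$ times the uniform law on its alphabet.

## III. RESULTS

### A. An upper bound for every source

The alphabet $\mathcal X$ may be arbitrarily large. We first show that a short code yields short fingerprints, and that each added seed bit halves the bound on their collisions.

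*Lemma 1:* Suppose $C_\infty\le L$, where $L\ge1$. For every integer $\beta\ge0$ there are maps $\psi_r:\mathcal X\to\{0,1\}^{(L+1)(2L+\beta+1)}$, $r\in\{0,1\}^\beta$, such that for every $y$,
$$2^{-\beta}\sum_r\big(|S_y|-|\psi_r(S_y)|\big)\le4L^2\,2^{L-\beta}.$$

*Proof:* Fix a code of length at most $L$. For $0\le t\le L$ and $w\in\{0,1\}^t$, run the rule of $\mathcal E_x$ on input $x$ for at most $L$ steps. Supply the next bit of $w$ whenever it waits, and halt if it stops or waits with no bit left. Let $D_t(x)$ list the resulting action sequences for all $w$. Then $D_t$ takes at most $2^{2L2^t}$ values.

Fix $y$. For $x\in S_y$, let $b(x)$ be the number of feedback bits sent on $(x,y)$. We use two facts.

1) If $b(x)=t$ and $x'\in S_y\setminus\{x\}$, then $D_t(x')\ne D_t(x)$. Otherwise $\mathcal E_y$ would see the same bits on $(x',y)$ as on $(x,y)$.

2) At most $2^{L-t}$ elements of $S_y$ have $b(x)\ge t$. Their forward bit strings are distinct, prefix-free, and of length at most $L-t$.

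For each $t$, choose independent uniformly random maps $h_{r,t}$ from the range of $D_t$ to $\{0,1\}^{2L+\beta+1}$. Let $V$ be a nonempty subset of this range with $|V|\le2^{L-t}$. Expose the at most $2^{L+\beta}$ values $h_{r,t}(v)$, $v\in V$, one at a time. Each repeats an earlier value of the same map with conditional probability at most $2^{-L-\beta-1}$. Hence $J$ or more repeats occur with probability at most $2^{-J}$. There are at most $2^{2L2^L}$ sets $V$, so the maps can be chosen such that
$$\sum_r\big(|V|-|h_{r,t}(V)|\big)\le2L2^L\quad\text{for all such }V.$$

Let $\psi_r(x)=(h_{r,t}(D_t(x)))_{t=0}^L$, and let $V_t=\{D_t(x):x\in S_y,\ b(x)\ge t\}$. By Fact 2, $|V_t|\le2^{L-t}$. List $S_y$ in order of decreasing $b$. Suppose that $x$ has the same fingerprint as an earlier element, and let $t=b(x)$. By Fact 1, $D_t(x)$ is a new element of $V_t$, and its image under $h_{r,t}$ is a repeat. Therefore
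$$|S_y|-|\psi_r(S_y)|\le\sum_{t=0}^L\big(|V_t|-|h_{r,t}(V_t)|\big).$$
Summing over $r$ proves the lemma. ∎

*Theorem 1:* Let $L$ exceed an absolute constant, and let $1\le k\le L$. Every source with $C_\infty\le L$ satisfies
$$C_{2k+2}\le(2+1/k)L+O(k\log L),$$
where the implied constant is absolute.

*Proof:* Set
$$d=\lceil L/k\rceil,\quad\lambda=L^3,\quad\Delta=d+\lceil\log12\lambda\rceil,\quad\beta_0=d+k+\lceil\log8kL^2\rceil.$$
Let $N_j=2(\Delta+4)2^{(k-j)d}$. The code uses a seed $r_0$ of $\beta_0$ bits and seeds $r_1,\dots,r_k$ of $\Delta$ bits each.

For $1\le j\le k$, apply Lemma 1 with $\beta=\beta_0+(j-1)\Delta$. Let $\psi^{(j)}$ be the fingerprint indexed by $(r_0,\dots,r_{j-1})$. Since $\beta=O(L\log L)$, we can pad it to $\lambda$ bits. Define
$$e_j=|S_y|-|\psi^{(j)}(S_y)|,\qquad\Phi=\sum_{j=1}^k2^{-(k-j)d}e_j.$$
For uniformly random seeds, Lemma 1 gives $\mathbf E\Phi\le4kL^22^{d-\beta_0}\le2^{-k-1}$.

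Let $g^{(j)}_r$ be the maps of Lemma 3 with $N=N_{j-1}$. Let $S^{(j)}$ consist of the elements of $S_y$ that agree with the first $j$ forward messages of the following protocol.

1. $\mathcal E_y$ chooses $r_0$ with $\mathbf E[\Phi\mid r_0]\le\mathbf E\Phi$. It sends $r_0$ together with $r_1$ below.
2. For $j=1,\dots,k$:

   a. At least half of the values of $r_j$ satisfy the conclusion of Lemma 3 for $V=\psi^{(j)}(S^{(j-1)})$. Among them, $\mathcal E_y$ sends one that minimizes $\mathbf E[\Phi\mid r_0,\dots,r_j]$.

   b. $\mathcal E_x$ sends $g^{(j)}_{r_j}(\psi^{(j)}(x))$.
3. $\mathcal E_y$ sends the least prime modulo which the integers $\psi^{(k)}(x')$, $x'\in S^{(k)}$, are distinct. $\mathcal E_x$ sends the residue of $\psi^{(k)}(x)$.

Each choice in Step 2a at most doubles the conditional expectation of $\Phi$, which therefore stays at most $1/2$. Since $e_j$ is determined by $r_0,\dots,r_{j-1}$, we have $e_j<2^{(k-j)d}$. In particular, $e_k=0$.

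We claim that $|S^{(j)}|\le N_j$, which justifies the use of Lemma 3. This holds for $j=0$ because $|S_y|\le2^L$. Inductively,
$$|S^{(j)}|\le|\psi^{(j)}(S^{(j)})|+e_j\le6\lambda N_{j-1}2^{-\Delta}+\Delta+3+2^{(k-j)d}\le N_j.$$

Step 3 thus begins with at most $N_k=O(L)$ candidates, all with distinct fingerprints. Fewer than $\lambda N_k^2$ primes divide any of the pairwise differences. So the prime exists, and both it and the residue fit in $O(\log L)$ bits.

The protocol has $2k+2$ messages and length $\beta_0+2k\Delta+O(\log L)$, as required. ∎

### B. A lower bound of the same order

*Theorem 2:* Fix $k\ge1$. For every sufficiently large multiple $n$ of $20k$, there is a source with
$$C_{2k+1}\le n+O(\sqrt n)\qquad\text{and}\qquad C_{2k}>\Big(2+\frac1{20k}\Big)n.$$

Throughout this subsection, set
$$n=20ks,\qquad t=7s,\qquad T=2n+s,\qquad K=n^2.$$
Implied constants depend only on $k$. We write $F\lesssim G$ if $F\le n^{O(1)}G$.

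**The source.** Let $\mathcal X_k=\{0,1\}^{2n}$ and
$$\mathcal X_{j-1}=[K]\times\mathcal X_j^{\,K+2^t},\qquad j=k,\dots,1.$$
An element of $\mathcal X_{j-1}$ consists of a *pointer* and $K+2^t$ sub-blocks. The first $K$ sub-blocks and their indices are called *short*, and the others *long*. Let $\mathcal X=\mathcal X_0$, and let $u$ be the uniform measure on $\mathcal X$.

A *route* of depth $j$ is a sequence $\omega=(p_1,i_1,\dots,p_j,i_j)$ of pointers and indices with at most one long index. It is *short* if it has none, and *long* otherwise. Put $n_\omega=n$ for short routes and $n_\omega=n-t$ for long ones.

Let $Z_\omega(x)\in\mathcal X_j$ be the block of $x$ reached through $i_1,\dots,i_j$. We say that $x$ *follows* $\omega$ if the pointers of the $j$ blocks passed on the way, starting with $x$ itself, are $p_1,\dots,p_j$. For depth $k$, the *label* of $x$ on $\omega$ consists of the first $n_\omega+\lceil\sqrt n\rceil$ bits of $Z_\omega(x)$.

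A *table* $g$ assigns an index $g(\omega,p)$ to every route $\omega$ of depth less than $k$ and every pointer $p$. This index must be short if $\omega$ is long. Each $x$ follows exactly one route of depth $k$ whose indices agree with $g$.

The side information is a pair $y=(g,S)$. Here $S\subseteq\mathcal X$ is any nonempty set in which no two elements have both the same route under $g$ and the same label. Take any $p_{XY}$ with $S_{(g,S)}=S$ for all such pairs.

The terminals can alternately send the pointers and indices of the route, after which $\mathcal E_x$ sends the label. A short index costs $O(\log n)$ bits. A long index costs $t+1$ bits and shortens the label by $t$. Hence $C_{2k+1}\le n+O(\sqrt n)$.

**The tree of a code.** Suppose that some zero-error code has length at most $T$ and at most $2k$ messages. It then has at most $k$ forward messages.

A *history* is a sequence $(r_1,\alpha_1,r_2,\alpha_2,\dots)$ of possibly empty feedback and forward strings, of total length at most $T$. Given a history, a terminal's *next message* is the run of bits that its rule sends, truncated to keep the total at most $T$. When $x\in S_y$, alternating these messages for $k$ rounds reproduces the execution at least through its last forward bit. We call $x$ *consistent* with a history if each $\alpha_j$ is the next message of $\mathcal E_x$ on input $x$.

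We build a tree with three kinds of vertices: positions, queries and replies. Each vertex $v$ carries a history, with $a(v)$ forward bits and $b(v)$ feedback bits. Let $A_v$ be the set of $x$ that are consistent with this history and have all the pointers specified on the way to $v$.

A *position* $v$ of depth $j$ has a history of $j$ rounds, a route $\omega$ of depth $j$, and a probability measure $\mu_v$ on $A_v$ under which $Z_\omega$ is 2-flat. The root has measure $u$. Positions of depth $k$ are *leaves*.

The children of any other position $v$ are the *queries* $q=(v,r,p)$. Here $r$ is any feedback string that fits within length $T$, and $p$ is any value of the pointer of $Z_\omega$ with $\mu_v$-probability at least $1/(2K)$. No value has probability above $2/K$, so at least $K/3$ values qualify. Let $\mu_q$ be $\mu_v$ conditioned on $p$. Under $\mu_q$, the tuple of sub-blocks is 4-flat.

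Choose a length $\lambda_q$ that the next forward message has with $\mu_q$-probability at least $1/(T+1)$. A *reply* $(q,\alpha)$ appends a string $\alpha$ of length $\lambda_q$ to the history. We use two kinds.

*Ordinary replies.* These are the strings $\alpha$ with $\mu_q$-probability at least $2^{-\lambda_q}/(2T+2)$. Together they have probability at least $1/(2T+2)$. Let $P_q$ be their conditional distribution. Given $\alpha$, the tuple of short sub-blocks is $2^{O(n)}$-flat. By Lemma 4, at least half of the short indices give child positions $v'$, with $\mu_{v'}\le2\mu_q(\cdot\mid\alpha)$. Consequently,
$$\mu_{v'}\lesssim2^{\lambda_q}\mu_v,\qquad\sum_\alpha P_q(\alpha)\sum_{v'\text{ child of }(q,\alpha)}\mu_{v'}\lesssim\mu_v.\tag{1}$$

*Special replies.* Call a probability measure $\xi$ *admissible* if $\xi\le2^{2^{t-3}}u$. Call $q$ *heavy* for $\xi$ if $\xi(A_{(q,\alpha)})\ge2^{-3s}$ for some $\alpha$ of length $\lambda_q$. If $\xi$ is admissible and the route is still short, such an $\alpha$ may be used as a special reply. Apply Lemma 4 to the long sub-blocks under $\xi(\cdot\mid A_{(q,\alpha)})$. At least half of the long indices then give child positions $v'$, with $\mu_{v'}\le2^{3s+1}\xi$.

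A *strategy* selects one reply at each query that it reaches, and keeps all children of its positions and replies. Within a strategy, a position is determined by its route and its feedback strings. Thus a strategy has $2^{O(n)}$ vertices, and for every route $\omega$,
$$\sum_{\text{positions }v\text{ with route }\omega}2^{-b(v)}\lesssim1.\tag{2}$$
There are only $n^{O(1)}$ short routes, so (2) also holds when summed over all of them. The same applies to queries.

*Lemma 2:* For large $n$, no strategy has probability measures $\mu'_\ell$ on the sets $A_\ell$, one for each leaf $\ell$, such that the following hold for every route $\omega$ of depth $k$.

1) $Z_\omega$ is 4-flat under $\mu'_\ell$ for each leaf $\ell$ with route $\omega$.

2) These measures are all dominated by one measure of mass $\lesssim2^{n_\omega}$.

*Proof:* Suppose otherwise. Choose the entries of a table $g$ independently. If $\omega$ is short, let $g(\omega,p)$ be a uniform short index or a uniform long index, each with probability $1/2$. If $\omega$ is long, let it be a uniform short index.

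Fix a position $v$ with route $\omega$ of depth less than $k$, and a string $r$. For each of at least $K/3$ pointers $p$, the index $g(\omega,p)$ leads to a child of the selected reply to $(v,r,p)$ with probability at least $1/4$. All of them fail with probability at most $(3/4)^{K/3}=2^{-\Omega(n^2)}$. By a union bound, we can fix $g$ so that some pointer succeeds for every $(v,r)$.

For each route $\omega$ of depth $k$ that agrees with $g$ and has a leaf, apply Lemma 5 to its leaves and labels. The hypothesis holds because $2^{\sqrt n}$ exceeds every power of $n$. We obtain points that follow $\omega$, have distinct labels, and include two points of each $A_\ell$. Let $S$ be the union over these routes. Then $y=(g,S)$ is a valid side information symbol.

Starting at the root, let $r$ be the next message of $\mathcal E_y$ on input $y$, move to a child position through a successful pointer, and repeat. We reach a leaf $\ell$ whose route agrees with $g$. The two points of $S\cap A_\ell$ both produce the history of $\ell$, and no further forward bit follows. Hence $\mathcal E_y$ cannot distinguish them, which contradicts zero error. ∎

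*Proof of Theorem 2:* We construct a strategy that Lemma 2 forbids. Where a long forward message can be predicted under an admissible measure, we use a special reply. Where it cannot, we show that one point can serve about $2^s$ leaves.

*Step 1: Short messages.* Starting at the root, select any ordinary reply at each query with $\lambda_q<20s$. Stop at the queries with $\lambda_q\ge20s$, and call them *critical*. By (2), their weights $2^{-b(q)}$ have sum $\lesssim1$.

*Step 2: Predictable messages.* Suppose that, for some admissible $\xi$ and integer $a$, the unanswered critical queries that have $a(q)=a$ and are heavy for $\xi$ have total weight at least $2^{-a-s}$. Answer all of them by special replies using $\xi$. Repeat for as long as possible. Below these replies, select ordinary replies arbitrarily.

For each $a$, the number of measures used is $\lesssim2^{a+s}$. Call the remaining critical queries *open*. Every admissible $\xi$ now satisfies
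$$\sum_{q\text{ open, heavy for }\xi}2^{a(q)-b(q)}\lesssim2^{-s}.\tag{3}$$

For leaves with a long route, take $\mu'_\ell=\mu_\ell$. On a given route, the number with $b(\ell)\le n-t$ is $\lesssim2^{n-t}$, so the sum of their measures has acceptable mass. Every other such leaf has $a(\ell)\le n+8s$. If it lies below a critical query $q$ answered using $\xi$, then (1) gives
$$\mu_\ell\lesssim2^{3s+a(\ell)-a(q)-\lambda_q}\,\xi\le2^{n-9s-a(q)}\,\xi.$$
Summing the right side over the pairs $(a,\xi)$ used gives mass $\lesssim2^{n-8s}$. Thus the conditions of Lemma 2 hold for all long routes.

*Step 3: Random replies.* At the open queries and at all queries below them, select ordinary replies independently according to $P_q$. This completes a random strategy $\sigma$. For a vertex $v$ that $\sigma$ may contain, write $P(v)=\Pr[v\in\sigma]$.

Call a leaf $\ell$ with a short route *easy* if
$$b(v)+a(\ell)-a(v)\le n$$
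for some position $v$ on its path, including the root and $\ell$ itself. Then (1) gives $\mu_\ell\lesssim2^{n-b(v)}\mu_v$. By (2), the measures of the easy leaves of any $\sigma$ are dominated by a measure of mass $\lesssim2^n$. For these leaves, take $\mu'_\ell=\mu_\ell$.

Let $\mathcal H$ be the set of all other leaves with short routes that $\sigma$ may contain. Each $\ell\in\mathcal H$ has $a(\ell)>n$, so it lies below an open query. It also has $b(\ell)>n$. Since $a(\ell)+b(\ell)\le2n+s$,
$$b(\ell)<n+s,\qquad a(v)-b(v)<s\ \text{ for every position }v\text{ on its path}.\tag{4}$$

Put $\pi(\ell)=P(\ell)2^{-b(\ell)}$. Write $\mathcal H_v$ for the leaves of $\mathcal H$ below $v$. Iterate the second part of (1), using $\sum_r2^{-|r|}\le T+1$, and then apply the first part back to the root. For an open query $q$, and for a reply $c$ anywhere below an open query, this gives
$$\sum_{\ell\in\mathcal H_q}\pi(\ell)\mu_\ell\lesssim2^{a(q)-b(q)}u,\qquad\sum_{\ell\in\mathcal H_c}\pi(\ell)\mu_\ell\lesssim P(c)\,2^s\,\mathbf 1_{A_c}\,u.\tag{5}$$
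The second bound also uses (4).

*Step 4: An auxiliary experiment.* Let $\nu=\sum_{\ell\in\mathcal H}\pi(\ell)\mu_\ell$ and $\kappa=1+\|\nu\|$. By (2), $\kappa\lesssim1$. Independently of $\sigma$, draw $\tilde X$ from $(u+\nu)/\kappa$. Given $\tilde X=x$, draw $J_1,J_2,\dots$ independently from $\mathcal H\cup\{\bot\}$, with
$$\Pr[J_i=\ell\mid x]=\frac{\pi(\ell)\mu_\ell(x)}{u(x)+\nu(x)}.$$
Then $\Pr[J_i=\ell]=\pi(\ell)/\kappa$, and $\tilde X$ has law $\mu_\ell$ given $J_i=\ell$.

Let $Z(x)$ list the blocks $Z_\omega(x)$ for all short routes of depth $k$. Put $N=2^s$. Apply Lemma 6 with $M=4N$ and $R=2^{6s}$ to obtain
$$W=(Z(\tilde X),J_1,\dots,J_\tau),\qquad\tau<2^{6s}.$$
Write $J=J_{\tau+1}$. Let $\pi_W$ and $\xi_W$ be the conditional laws of $J$ and $\tilde X$ given $W$.

Call a set of leaves *realizable* if some $x$ lies in all of their sets $A_\ell$ and has the value of $Z$ recorded in $W$. Occurrences of $\bot$ are ignored. The leaves $J_{\tau+1},\dots,J_{\tau+M}$ are realized by $\tilde X$. Since $H(J)=O(n)$, Lemma 6 gives
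$$\Pr[\,4N\text{ independent draws from }\pi_W\text{ are not realizable}\,]\lesssim2^{-2s}.\tag{6}$$

From (5),
$$\pi_W(\mathcal H_q)\lesssim2^{a(q)-b(q)},\qquad\pi_W(\mathcal H_c)\lesssim P(c)\,2^s\,\xi_W(A_c).\tag{7}$$

The variable $W$ takes at most $2^{O(n2^{6s})}$ values, and the law of $\tilde X$ is at most $2^{O(n)}u$. Outside an event of probability $2^{-s}$, it follows that $\xi_W\le2^{O(n2^{6s})}u$. For large $s$, such a measure is admissible. By (3) and (7),
$$\Pr[\,J\text{ lies below an open query that is heavy for }\xi_W\,]\lesssim2^{-s}.\tag{8}$$

*Step 5: One point for many leaves.* Given $\sigma$ and $W$, define for each open query
$$m_q=\sum_{\ell\in\mathcal H_q\cap\sigma}\frac{\pi_W(\ell)}{P(\ell)}.$$
Suppose that $q$ is not heavy for $\xi_W$ and that $Nm_q\le1/2$. Then $q$ *nominates* at most one leaf, choosing $\ell\in\mathcal H_q\cap\sigma$ with probability $N\pi_W(\ell)/P(\ell)$. Otherwise it nominates nothing. Different queries act independently.

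If the set $\mathcal N$ of nominees is realizable, output a point that realizes it, and call its members *served*. Put $\gamma_\ell=N2^{-b(\ell)}/\kappa$. For $\ell\in\mathcal H\cap\sigma$, Bayes' rule gives
$$\Pr[W=w,\ \ell\text{ served}\mid\sigma]\le\gamma_\ell\Pr[W=w\mid J=\ell].\tag{9}$$
Define $\epsilon_\ell\ge0$ by $\Pr[\ell\text{ served}\mid\sigma]=(1-\epsilon_\ell)\gamma_\ell$. We claim that
$$\mathbf E\sum_{\ell\in\mathcal H\cap\sigma}\gamma_\ell\epsilon_\ell\lesssim N2^{-s}.\tag{10}$$

There are three causes of loss in (9). The first is that $q$ may be heavy. By (8), this contributes $\lesssim N2^{-s}$.

The second is that $Nm_q$ may exceed $1/2$. Fix $W$, an open $q$ that is not heavy, and $\ell,\ell'\in\mathcal H_q$. If the paths to $\ell$ and $\ell'$ take different replies to one query, the two leaves cannot both belong to $\sigma$. Otherwise,
$$\Pr[\ell'\in\sigma\mid\ell\in\sigma]=P(\ell')/P(c),$$
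where $c$ is their last common reply. Sum over the at most $k$ replies $c$ between $q$ and $\ell$. Each has $\xi_W(A_c)<2^{-3s}$, so (7) gives
$$\mathbf E[m_q\mid W,\ \ell\in\sigma]\le\sum_c\frac{\pi_W(\mathcal H_c)}{P(c)}\lesssim2^{-2s}.$$
By Markov's inequality, $\Pr[Nm_q>1/2\mid W,\ \ell\in\sigma]\lesssim2^{-s}$. This cause also contributes $\lesssim N2^{-s}$.

The third is that $\mathcal N$ may not be realizable. Condition on $W$ alone. The open queries have disjoint subtrees, so they still nominate independently. A query nominates $\ell$ with some probability $p_\ell\le N\pi_W(\ell)$, and these probabilities have sum $p\le1/2$.

A Poisson process with intensities $2p_\ell$ is nonempty with probability $1-e^{-2p}\ge p$, and its first point has law proportional to $p_\ell$. Hence $\mathcal N$ can be coupled to lie inside a Poisson$(2N)$ number of independent draws from $\pi_W$. That number exceeds $4N$ with probability $2^{-\Omega(N)}$. By (6), $\mathcal N$ is unrealizable with probability $\lesssim2^{-2s}$. Also, $\mathbf E|\mathcal N|^2\le6N^2$. The Cauchy–Schwarz inequality now gives
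$$\mathbf E\big[|\mathcal N|\,\mathbf 1\{\mathcal N\text{ is unrealizable}\}\big]\lesssim N2^{-s}.$$
This proves (10).

*Step 6: Conclusion.* By (10), we can fix $\sigma$ so that
$$\sum_{\ell\in\mathcal H\cap\sigma}2^{-b(\ell)}\epsilon_\ell\lesssim2^{-s}.$$
By (4), the number of leaves with $\epsilon_\ell>1/2$ is $\lesssim2^n$. For them, take $\mu'_\ell=\mu_\ell$, and dominate these measures by their sum.

For each remaining $\ell\in\mathcal H\cap\sigma$, let $\mu'_\ell$ be the law of the output given that $\ell$ is served. It is supported on $A_\ell$. By (9), the law of $Z$ under $\mu'_\ell$ is at most twice its law under $\mu_\ell$, so $Z_\omega$ is 4-flat. If $\theta$ is the sub-probability law of the output, then (4) gives
$$\mu'_\ell\le2\theta/\gamma_\ell\lesssim2^n\theta.$$

The conditions of Lemma 2 now hold for short routes as well. This contradiction shows that $C_{2k}>T$. ∎

*Theorem 3:* For every $m\ge4$,
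$$2+\frac1{20\lceil m/2\rceil}\le\rho_m\le2+\frac1{\lfloor m/2\rfloor-1}.$$

*Proof:* The quantity $C_m$ is nonincreasing in $m$. Apply Theorem 2 with $k=\lceil m/2\rceil$ and Theorem 1 with $k=\lfloor m/2\rfloor-1$. ∎

### C. Memoryless sources

For expected length, it is the forward bits that can be used twice. One message verifies the receiver's estimate of one block and also describes the next block.

*Theorem 4:* For every finite memoryless source and every $k\ge1$,
$$\Gamma_{k+1}\le\Gamma_\infty+\frac{H(X|Y)}k\le\Big(1+\frac1k\Big)\Gamma_\infty.$$

*Proof:* Take any zero-error code with expected forward and feedback rates $R_X$ and $R_Y$. For fixed side information, its forward strings form a prefix-free description of the source. Hence $R_X\ge H(X|Y)$, which gives the second inequality.

Fix $\delta>0$, and repeat the code to obtain a large blocklength $n$. Call a pair $(\mathbf x,\mathbf y)$ *regular* if it has positive probability and uses at most $n_X=\lceil n(R_X+\delta)\rceil$ forward bits and $n_Y=\lceil n(R_Y+\delta)\rceil$ feedback bits. By the law of large numbers, the source pair is regular with probability tending to one.

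For a regular pair, let $f(\mathbf x,\mathbf y)$ and $w(\mathbf x,\mathbf y)$ be the forward and feedback strings, padded with zeros to these lengths. For other pairs, let both be zero. Let $F(\mathbf x,w)$ be the string sent by $\mathcal E_x$ when its feedback is read from $w$, truncated or padded to $n_X$ bits.

We use the following test. If $(\mathbf x,\mathbf y)$ has positive probability and $(\hat{\mathbf x},\mathbf y)$ is regular, then
$$F(\mathbf x,w(\hat{\mathbf x},\mathbf y))=f(\hat{\mathbf x},\mathbf y)\iff\mathbf x=\hat{\mathbf x}.\tag{11}$$
Indeed, equality forces the two executions to agree bit by bit, so they have the same output.

Let $\phi$ be a Slepian–Wolf encoder [3] with $\lceil n(H(X|Y)+\delta)\rceil\le n_X$ bits and vanishing error probability. Pad it with zeros in the sums below. Encode $k$ blocks as follows.

1. $\mathcal E_x$ sends $\phi(\mathbf x_1)$, from which $\mathcal E_y$ forms an estimate $\hat{\mathbf x}_1$.
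2. For $j=1,\dots,k-1$:

   a. $\mathcal E_y$ sends $w_j=w(\hat{\mathbf x}_j,\mathbf y_j)$ and computes $f_j=f(\hat{\mathbf x}_j,\mathbf y_j)$.

   b. $\mathcal E_x$ sends $c_j=F(\mathbf x_j,w_j)\oplus\phi(\mathbf x_{j+1})$.

   c. $\mathcal E_y$ decodes $c_j\oplus f_j$ to obtain $\hat{\mathbf x}_{j+1}$.
3. $\mathcal E_y$ sends the corresponding strings $w_k$ and $f_k$, and a flag. The flag is set if every $(\hat{\mathbf x}_j,\mathbf y_j)$ is regular and $c_j=f_j\oplus\phi(\hat{\mathbf x}_{j+1})$ for all $j<k$.
4. $\mathcal E_x$ sends 1 if the flag is set and $F(\mathbf x_k,w_k)=f_k$. Otherwise it sends 0, followed by all $k$ blocks uncompressed.

Suppose that Step 4 sends 1. Then $\hat{\mathbf x}_k=\mathbf x_k$ by (11). If $\hat{\mathbf x}_{j+1}=\mathbf x_{j+1}$, the flag implies $F(\mathbf x_j,w_j)=f_j$, so $\hat{\mathbf x}_j=\mathbf x_j$. By backward induction, all estimates are correct. The code therefore has zero error.

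The uncompressed blocks are sent with probability tending to zero. There are $2k+1$ messages, and the limiting sum rate is at most $R_X+R_Y+H(X|Y)/k+3\delta$. Taking infima completes the proof. ∎

## IV. DISCUSSION

For worst-case length, $\Theta(1/\varepsilon)$ messages are necessary and sufficient to guarantee an asymptotic factor $2+\varepsilon$ for all sources. The following examples illustrate the bounds.

*Example 1 (Few messages):* With four messages, Theorem 1 recovers the factor three of [5]. Six messages give $5/2$, and eight give $7/3$. In each case the forward link carries only $L+O(\log L)$ bits, so the entire saving is on the feedback link.

*Example 2 (One additional message):* For the source of Theorem 2, passing from $2k$ to $2k+1$ messages removes more than half of the communication. Moreover, Theorem 3 gives $\rho_{20m+24}<\rho_m$ for all $m\ge4$. The best universal guarantee therefore never stops improving.

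*Example 3 (Full support):* If $p_{XY}$ is strictly positive, then $\Gamma_1=\Gamma_\infty=H(X)$ by [1, Theorem 2]. Thus the additive term in Theorem 4 is not needed for every source.

We have not determined the exact value of $\rho_m$, and we have not optimized the constant 20. We also do not know whether Theorem 4 is tight. The proof of Theorem 2 chooses an ambiguity set after seeing the code, and it does not extend to the product ambiguity sets of a memoryless source.

## APPENDIX

*Lemma 3:* For positive integers $\lambda,\Delta,N$, there are maps $g_r:\{0,1\}^\lambda\to\{0,1\}^\Delta$, $r\in\{0,1\}^\Delta$, with the following property. For every $V$ with $|V|\le N$, at least half of the maps have all their fibers in $V$ of size at most $6\lambda N2^{-\Delta}+\Delta+3$.

*Proof:* Choose the maps independently and uniformly. Let $B=\lceil6\lambda N2^{-\Delta}\rceil+\Delta+2$. For fixed $V$, one map has a fiber of size at least $B$ with probability at most
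$$2^\Delta(eN2^{-\Delta}/B)^B\le2^{\Delta-B}.$$
At least half of the maps do so with probability at most
$$2^{2^\Delta}\,2^{(\Delta-B)2^{\Delta-1}}\le2^{-3\lambda N}.$$
There are at most $2^{\lambda N}$ nonempty sets $V$, so a union bound applies. ∎

*Lemma 4:* Suppose that $(Z_1,\dots,Z_M)$ is $2^D$-flat under $\mu$, and $M\ge4D$. For at least half of the indices $i$, there is a probability measure $\mu_i\le2\mu$ under which $Z_i$ is 2-flat.

*Proof:* The relative entropies of the $Z_i$ from uniform sum to at most $D$. So at least half of them are at most $1/2$. For these indices, Pinsker's inequality bounds the total variation distance from uniform by $1/2$.

Multiply $\mu$ by $\min\{1,U(Z_i)/Q(Z_i)\}$, where $Q$ is the law of $Z_i$ and $U$ is uniform. The result has mass at least $1/2$, and its $Z_i$-marginal is at most $U$. Normalizing gives $\mu_i$. ∎

*Lemma 5:* Let $\mu_1,\dots,\mu_M\le w$ be probability measures, under each of which a given $a$-bit label is 4-flat. Suppose that $4\|w\|\ln(2M)+1\le2^a/8$. Then some set with distinct labels, contained in the union of their supports, contains two points of every support.

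*Proof:* We use greedy covering. Give each support a demand of two. While at most $2^a/8$ labels have been used, each $\mu_i$ gives mass at least $1/2$ to points with unused labels. A point drawn from $w/\|w\|$ therefore has an unused label and lies in a given support with probability at least $1/(2\|w\|)$.

Hence some point with an unused label reduces the remaining total demand by a fraction of at least $1/(4\|w\|)$. Add it and repeat. The demand reaches zero within $4\|w\|\ln(2M)+1$ steps. ∎

*Lemma 6 (Pinning [13], [14]):* Let $J_1,J_2,\dots$ be finite-valued and conditionally i.i.d. given $\tilde X$, and let $Z$ be a function of $\tilde X$. For positive integers $M,R$, there is $0\le\tau<R$ with the following property. Given $W=(Z,J_1,\dots,J_\tau)$, the law of $(J_{\tau+1},\dots,J_{\tau+M})$ has expected total variation distance at most $M\sqrt{H(J_1)/R}$ from the product of its marginals.

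*Proof:* By exchangeability, $h(i)=H(J_{i+1}\mid Z,J_1,\dots,J_i)$ is nonincreasing. Since
$$\sum_{i=0}^{R-1}\big(h(i)-h(i+M)\big)\le MH(J_1),$$
some $\tau<R$ has $h(\tau)-h(\tau+M)\le MH(J_1)/R$. The expected relative entropy between the two laws in the statement equals
$$\sum_{j=0}^{M-1}\big(h(\tau)-h(\tau+j)\big)\le M^2H(J_1)/R.$$
The inequalities of Pinsker and Jensen complete the proof. ∎
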